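# THE COST OF EQUIVARIANCE WITHOUT LINEARITY: TWO SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In paired Gaussian broadcast, each of $n$ receivers predicts its partner's coordinate from a noisy copy of its own and one shared representation. Among linear encoders, translation equivariance is known to have a cost that grows with the reliability $\beta\in(0,1]$ of the local copy. We ask whether this cost is due to symmetry or to linearity, and optimize over all measurable encoders. For representations with $n^\alpha$ values, we determine the unrestricted and equivariant optimal risk reductions to leading order. Below $\alpha=1-\beta/2$, equivariance forfeits the fraction $\min\{\beta/2,(1-\beta)^2\}$ of the reduction. This fraction is zero for exact local features, where the linear cost is greatest. For noisy local features, the cost drops discontinuously to zero at $\alpha=1-\beta/2$, grows again, and disappears in a second jump at $\alpha=(4-2\beta)/(4-\beta)$. Both jumps occur while the alphabet is polynomially smaller than the group. The same fraction is lost over the Gaussian channel with orthogonal latent actions, when first $n$ and then the width tend to infinity. On that channel, an explicit quadratic equivariant encoder can outperform every linear encoder at finite $n$. The converses rest on a new entropy inequality for posteriors close to a Gaussian pair.

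## 1 INTRODUCTION

A symmetric task need not have a symmetric optimal representation. Anonymous (2026) gives a solvable example. Independent Gaussian inputs sit on a cycle or a Boolean cube, and every vertex predicts the input at its antipode. It uses a local observation and a common low-dimensional broadcast. The best linear encoder spends each channel on a single pair, whose two members can then cancel their own contributions. An equivariant linear encoder must spread every channel over all pairs, which makes cancellation almost useless.

That argument depends on linearity twice. A nonlinear encoder can let the input decide which pair to serve, without violating equivariance. It can also spread a statistic over all pairs in a way that keeps local features useful. Either possibility might remove the cost. We determine how much of it remains.

Our measure is the *gain*: the reduction in total squared error achieved by the best decoders. Let $\beta$ be the squared correlation between a coordinate and its local observation. Two constants govern the answer:

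$$c=1-\beta/2,\qquad \kappa=\max\{1,2\beta\},\qquad 1-\kappa c=\min\{\beta/2,(1-\beta)^2\}. \tag{1}$$

**Exact nonlinear optima.** Asymptotically, an unrestricted encoder gains $2/c$ per nat of representation. An equivariant encoder with a small alphabet gains $2\kappa$ per nat. For $\beta\le1/2$, this is what it would gain with no local features at all. For $\beta>1/2$, it is attained by pooling the products of partners. The relative cost peaks at $1/4$ when $\beta=1/2$ and vanishes when $\beta=1$.

**The role of the alphabet size.** With $n^c$ messages, an equivariant encoder can point to an exceptionally large pair precisely enough for its members to recognize themselves. Pointing to two such pairs requires $n^{2c/(1+c)}$ messages. We prove that the optimum over all equivariant encoders jumps at exactly these two exponents when $\beta<1$. The cost of equivariance is therefore not monotone in the budget.

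**Returning to the noisy channel.** The constants $2/c$ and $2\kappa$ also govern the original budget of width, energy, and channel noise. For $\beta\le1/2$, the limiting relative cost is larger than it is among linear encoders.

## 2 RELATED WORK

**Symmetry under a representation budget.** Anonymous (2026, Theorems 2–3) finds the unrestricted and equivariant linear optima in the model used here, a case of the broadcast problem of Tan & Jafar (2026). That paper notes that coding across many source draws can improve on linear codes, but it does not treat nonlinear encoders of one draw. Chlon & Chlon (2026) compute an exact price of symmetry for rank-limited bilinear predictors, caused by a budget that splits an irreducible block. Gordon et al. (2021) give an information bottleneck that breaks symmetry when its alphabet cannot hold a nontrivial permutation representation. Our groups have orbits of every dyadic size up to $n$, and our thresholds move continuously with the local noise.

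**Source coding with side information.** Binning against side information goes back to Wyner & Ziv (1976), and to Heegard & Berger (1985) for several decoders. One of our pairs, repeated over a long block, is a mismatched product source of the kind solved by Watanabe (2013). Lemma 1 is a converse of that type, written for one posterior, and we do not claim it as new. Block constructions do not apply directly, because each of our receivers holds one scalar. Nonlinear analog maps are known to improve on linear ones when side information is present (Akyol et al., 2014). Proposition 5 obtains such an improvement while imposing equivariance.

**Coding by extremes.** No & Weissman (2016) attain the zero-rate Gaussian slope, a gain of $2$ per nat, by naming the largest coordinates. Hadar et al. (2019, Section 5) shorten the index of a maximum using a decoder's correlated sequence. Our codes adapt both ideas, with cosets as bins and a separate threshold test at each receiver. Splitting a message into a group element and an invariant part, as in Appendix B.3, is a form of canonicalization (Kaba et al., 2023).

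**Local and global entropy inequalities.** Quadratic approximation of relative entropy leads to singular-value problems (Borade & Zheng, 2008). The resulting constants can differ from those for relative entropy itself (Anantharam et al., 2013). The gap between $\kappa$ and $1/c$ has this character. Our contributions are Lemma 2, which identifies the only way a small-entropy posterior can exceed the quadratic constant, and the matching bounds that determine the equivariant optimum.

## 3 EXACT GAINS AND THE COST OF A SYMMETRIC FINITE BOTTLENECK

**Information interface.** The vertices form an abelian group $\Gamma$ of order $n=2^\ell$. Partners are given by $\pi(v)=v+\omega$, where $\omega$ has order two. This includes antipodal pairing on Boolean cubes and on cycles of dyadic length. Take independent

$$x\sim\mathcal N(0,I_n),\qquad \zeta\sim\mathcal N(0,\sigma^2I_n),\qquad 0\le\sigma^2<\infty,$$

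and put $\beta=(1+\sigma^2)^{-1}$. A representation $Z$ is generated from $x$, with $(x,Z)$ independent of $\zeta$. Receiver $v$ sees $u_v=x_v+\zeta_v$ and $Z$. Over all measurable decoders, the least total squared error is $n-\mathcal G(Z)$, where

$$\mathcal G(Z)=\sum_v\mathbb E\Big[\mathbb E[x_{\pi(v)}\mid u_v,Z]^2\Big].$$

Logarithms are natural, and $\beta$ is fixed in every limit.

**Posterior gain.** Let $\gamma=\mathcal N(0,I_2)$. Write $K(\mu)$ for the relative entropy of $\mu$ with respect to the standard Gaussian of the same dimension. For $(X,Y)\sim\mu$, let $U$ and $V$ be $X$ and $Y$ plus independent $\mathcal N(0,\sigma^2)$ noises, and define

$$g(\mu)=\mathbb E_\mu\big[\mathbb E_\mu[Y\mid U]^2\big]+\mathbb E_\mu\big[\mathbb E_\mu[X\mid V]^2\big].$$

Denote the source pairs by $w_1,\dots,w_{n/2}\in\mathbb R^2$. Given $Z=z$, let $\mu_z$ be the law of $x$ and $\mu_{z,j}$ the law of $w_j$. Conditioning, and superadditivity of relative entropy against a product measure, give

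$$\mathcal G(Z)=\mathbb E\sum_jg(\mu_{Z,j}),\qquad \sum_jK(\mu_{z,j})\le K(\mu_z),\qquad \mathbb EK(\mu_Z)=I(x;Z). \tag{2}$$

We therefore compare $g$ with $K$ on a single pair.

**Lemma 1 (Global pair inequality).** *Every probability measure $\mu$ on $\mathbb R^2$ with $K(\mu)<\infty$ satisfies $g(\mu)\le2K(\mu)/c$.*

**Lemma 2 (Small-entropy pair inequality).** *Fix $0<\beta<1$, $\varepsilon>0$, and $0<\theta<c/(1-c)$. There is $k_*>0$ such that every probability measure $\mu=h\gamma$ with $0<k=K(\mu)\le k_*$ satisfies*

$$g(\mu)\le(2\kappa+\varepsilon)k+(1-\kappa c)\,\mathbb E_\mu\big[(X^2+Y^2)\mathbf 1\{h\ge k^{-\theta}\}\big]. \tag{3}$$

The proof divides the plane according to how many coordinates are large. Where neither is large, a Hermite expansion gives the constant $2\kappa$. Where one is large, only one receiver benefits, and the constant is $2$. Where both are large, the contribution is negligible unless the likelihood ratio is a large power of $1/k$. Appendix A contains the full proofs for this section.

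**Theorem 3 (Unrestricted value).** *Let $\mathcal G_{\rm free}(n,M)$ be the supremum of $\mathcal G(f(x))$ over measurable maps $f$ with at most $M$ values. For every $\alpha>0$,*

$$\lim_{n\to\infty}\frac{\mathcal G_{\rm free}(n,n^\alpha)}{2\log n}=\frac\alpha c.$$

**The symmetry class.** Let $(T_gx)_v=x_{v-g}$. An encoder is *equivariant* if $\Gamma$ acts on its alphabet and $f(T_gx)=g\cdot f(x)$ for all $g$ and $x$. The action may be chosen together with the encoder. Let $\mathcal G_{\rm eq}(n,M)$ be the supremum of the gain over equivariant encoders with at most $M$ values.

**Theorem 4 (Equivariant value and its two thresholds).** *Put $\alpha_1=c$ and $\alpha_2=2c/(1+c)$. For $0<\beta\le1$,*

$$\lim_{n\to\infty}\frac{\mathcal G_{\rm eq}(n,n^\alpha)}{2\log n}=
\begin{cases}
\kappa\alpha, & 0<\alpha<\alpha_1,\\
1+\kappa(\alpha-c), & \alpha_1<\alpha<\alpha_2,\\
\alpha/c, & \alpha>\alpha_2.
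\end{cases} \tag{4}$$

*If $\beta=1$, every branch equals the unrestricted value $2\alpha$. If $\beta<1$, the first two branches are strictly below the unrestricted value, and the limit jumps upward at both thresholds.*

For example, let $\beta=1/2$. Equivariance loses one quarter of the gain for $\alpha<3/4$. The lost fraction falls to zero at $3/4$, climbs to $1/32$ as $\alpha$ approaches $6/7$, and is zero afterwards.

**The attaining codes.** The following description is informal. Partition the vertices into cosets of a subgroup containing $\omega$. On the first branch, the encoder names the coset with the largest sum of $x_v$ if $\beta\le1/2$, or of $x_vx_{\pi(v)}$ if $\beta>1/2$. A large product sum tells the receivers in that coset that partners are positively correlated.

On the second branch, the encoder finds a pair with both coordinates near $\sqrt{\log n}$. An unrelated receiver observes so large a value with probability about $n^{-\beta/2}$. Naming a coset of size $n^{\beta/2}$ therefore lets the two members identify themselves. This uses $n^c$ messages and gains $2\log n$. The remaining rate is spent on pooling.

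The unrestricted encoder could spend that remainder on a second, smaller peak. An equivariant alphabet must contain all translates of each message, and two peaks become affordable only at $\alpha_2$.

**Why no other code does better.** Translations permute the pairs transitively, so $I(w_j;Z)$ does not depend on $j$. By (2),

$$\mathbb EK(\mu_{Z,j})=I(w_j;Z)\le\frac{2I(x;Z)}n. \tag{5}$$

For all but a negligible set of messages, every pair posterior then has relative entropy at most $n^{\alpha-1+o(1)}$, and Lemma 2 applies. A union bound shows that the last term of (3) involves no pair below $\alpha_1$ and at most one pair below $\alpha_2$, up to negligible error.

## 4 FROM FINITE ALPHABETS TO THE NOISY CHANNEL

Now let $Z=f(x)+\eta$, where $f:\mathbb R^n\to\mathbb R^r$ is measurable, $\mathbb E\|f(x)\|^2\le P$, and $\eta\sim\mathcal N(0,\nu I_r)$ is independent, with $P,\nu>0$. Equivariance means $f(T_gx)=R_gf(x)$ for some orthogonal representation $R$. For $1\le r\le n/2$, Anonymous (2026, Theorems 2–3) shows that the optimal *linear* gains on cycles and cubes are

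$$\frac{rP}{cP+r\nu}\quad\text{(unrestricted)},\qquad \frac{rP}{(1-\beta r/n)P+r\nu}\quad\text{(equivariant)}. \tag{6}$$

**Proposition 5 (A quadratic equivariant encoder).** *Let $r\le n/2$ be a power of two. There is an equivariant quadratic encoder with gain at least*

$$\frac{2\beta rP}{(1+4\beta r/n)P+r\nu}. \tag{7}$$

*It strictly outperforms every linear encoder whenever $(2\beta-1)r\nu>\big((1-\beta)^2+4\beta r/n\big)P$.*

With exact local features and $P=r\nu$, the condition is simply $r<n/4$.

**The nonlinear optima.** Write $\mathcal G^{\rm ch}_{\rm free}$ and $\mathcal G^{\rm ch}_{\rm eq}$ for the suprema over all feasible encoders and over the equivariant ones. Let $C=\frac r2\log(1+\frac P{r\nu})$ be the capacity of the channel.

**Theorem 6 (Values over the Gaussian channel).** *For fixed $r,P,\nu$,*

$$\mathcal G^{\rm ch}_{\rm free}\le\frac{2C}c\quad\text{for every }n,\qquad \limsup_{n\to\infty}\mathcal G^{\rm ch}_{\rm eq}\le2\kappa C.$$

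*Both constants are sharp. With $P/r$ and $\nu$ fixed,*

$$\lim_{r\to\infty}\liminf_{n\to\infty}\frac{\mathcal G^{\rm ch}_{\rm free}}{2C}=\frac1c,\qquad \lim_{r\to\infty}\liminf_{n\to\infty}\frac{\mathcal G^{\rm ch}_{\rm eq}}{2C}=\kappa.$$

Appendix B proves both results. In this limit, (6) says that equivariance costs linear encoders the fraction $\frac\beta2\cdot\frac P{P+r\nu}$ of their gain. Over all encoders, the fraction is $\min\{\beta/2,(1-\beta)^2\}$ at every signal-to-noise ratio.

## 5 DISCUSSION AND LIMITATIONS

With exact local features, the leading-order cost of equivariance in this model comes entirely from linearity. With noisy local features and a small representation, there is a cost that no measurable encoder avoids. It ends at an alphabet size polynomially below the order of the group.

Theorems 3, 4, and 6 give leading terms for narrow bottlenecks, where the total gain is small compared with $n$. They do not classify optimizers. For $\beta<1$, we do not determine the behavior at the two critical exponents. Theorem 6 takes $n\to\infty$ first and does not locate thresholds for widths of order $\log n$. The constructions use subgroups of every dyadic index. The converses use symmetry only through (5), so they also cover privately randomized equivariant encoders and any group that permutes the pairs transitively.

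## AI USE STATEMENT

An AI system, Claude, derived the results and wrote this manuscript. The proofs have not been verified by a human or a proof assistant.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Beyond elementary facts about entropy and Gaussian variables, the proofs use Cramér's moderate-deviation theorem and the Gaussian channel coding theorem. Each is stated where it is needed.

## A COMPLETE PROOFS FOR FINITE ALPHABETS

### A.1 Proof of Lemma 1

Finite $K(\mu)$ implies finite second moments and finite differential entropy $\mathsf h(X,Y)$. Let $m_1$ be the least mean squared error for $X$ given $V$, and $m_2$ that for $Y$ given $U$. Put $g_1=\mathbb E_\mu X^2-m_1$ and $g_2=\mathbb E_\mu Y^2-m_2$, so that $g(\mu)=g_1+g_2$. Write $\phi(t)=t-1-\log t\ge0$.

Suppose $\sigma>0$. The chain rule gives

$$\mathsf h(X,Y)+\tfrac12\log(2\pi e\sigma^2)=\mathsf h(V)+\mathsf h(X\mid V)+\mathsf h(Y\mid X,V).$$

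Here $\mathsf h(Y\mid X,V)=\mathsf h(Y\mid X,U,V)\le\mathsf h(Y\mid U,V)$. The estimates $\mathbb E_\mu[Y\mid U]$ and $V$ of $Y$ have uncorrelated errors, so a convex combination has mean squared error $m_2\sigma^2/(m_2+\sigma^2)$. Bounding each entropy by its Gaussian maximum yields

$$2\mathsf h(X,Y)\le2\log(2\pi e)+\log m_1+\log m_2+\log\Big(1+\frac{g_2}{m_2+\sigma^2}\Big).$$

Set $\xi=\beta(m_2+\sigma^2)=\beta m_2+1-\beta$. By convexity of $\phi$, the last logarithm satisfies

$$\log(\xi+\beta g_2)-\log\xi\le\beta g_2+\phi(\xi)\le\beta g_2+\beta\phi(m_2).$$

Since $2K(\mu)=\mathbb E_\mu[X^2+Y^2]+2\log(2\pi)-2\mathsf h(X,Y)$, we obtain

$$2K(\mu)\ge g_1+(1-\beta)g_2+\phi(m_1)+(1-\beta)\phi(m_2)\ge g_1+(1-\beta)g_2.$$

If $\sigma=0$, the identity $\mathsf h(X,Y)=\mathsf h(Y)+\mathsf h(X\mid Y)$ gives $2K(\mu)\ge g_1+\phi(m_1)+\phi(\mathbb E_\mu Y^2)\ge g_1$, which is the same bound. Exchanging $X$ and $Y$ and averaging proves $2K(\mu)\ge c\,g(\mu)$. □

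### A.2 Proof of Lemma 2

Unsubscripted expectations, probabilities, and norms refer to $(X,Y)\sim\gamma$. Put $\psi(t)=t\log t-t+1\ge0$, so that $k=\mathbb E\psi(h)$. We repeatedly use Young's inequality

$$st\le\psi(t)+e^s-1\qquad(t\ge0,\ s\in\mathbb R). \tag{8}$$

Fix $0<\delta<\min\{1-\beta,1/4\}$. Asymptotic notation refers to $k\to0$. It is uniform in $\mu$ but may depend on $\beta$ and $\delta$. Recall that $1-c=\beta/2$, and define

$$\Lambda=\log(1/k),\qquad L^2=\frac{(1-\delta)\Lambda}{1-c},\qquad A=\{|X|>L\},\qquad A'=\{|Y|>L\}.$$

Then $\mathbb P(A)=\mathbb P(A')\le2k^{(1-\delta)/\beta}=o(k)$. Let $Q_i$ be the event that exactly $i$ of $A,A'$ occur. Put $k_i=\mathbb E[\psi(h)\mathbf 1_{Q_i}]$, so that $k=k_0+k_1+k_2$.

**Splitting the gain.** Tell the receiver of $U$ whether $A$ occurred, and reveal $Y$ to it on $A$. Treat the other receiver symmetrically. Extra information can only increase the gain, so

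$$g(\mu)\le J+J'+R_1+R_2, \tag{9}$$

where

$$J=\mathbb E[N^2/D],\qquad N=\mathbb E[Yh\mathbf 1_{A^c}\mid U],\qquad D=\mathbb E[h\mathbf 1_{A^c}\mid U],$$

$$R_1=\mathbb E_\mu[Y^2\mathbf 1_{A\setminus A'}+X^2\mathbf 1_{A'\setminus A}],\qquad R_2=\mathbb E_\mu[(X^2+Y^2)\mathbf 1_{Q_2}].$$

Here $0/0=0$, and $J'$ is $J$ with the coordinates exchanged.

**Typical local observations.** Write $h\mathbf 1_{A^c}=1+a+b$, where

$$a=(h-1)\mathbf 1\{|h-1|\le\delta\}\mathbf 1_{Q_0}.$$

The same function $a$ serves for $J'$. Since $\psi''(t)=1/t$,

$$\|a\|_2^2\le2(1+\delta)k_0. \tag{10}$$

Convexity gives $|t-1|\le C_\delta\psi(t)$ when $|t-1|>\delta$. Hence $|b|\le C_\delta\psi(h)+\mathbf 1_{A\cup A'}$, and $\|b\|_1=O(k)$. Also $|b|\le h+1$, and (8) gives $(h+1)Y^2\le4\psi(h)+8e^{Y^2/4}$. Therefore

$$\mathbb E[Y^2|b|]\le8\Lambda\|b\|_1+4k+8\,\mathbb E\big[e^{Y^2/4}\mathbf 1\{Y^2>8\Lambda\}\big]=O(k\Lambda).$$

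Set $W(U)=\mathbb E[(1+Y^2)|b|\mid U]$ and $S=\{u:W(u)>\Lambda^{-2}\}$. Then $\mathbb EW=O(k\Lambda)$ and $\mathbb P(U\in S)=O(k\Lambda^3)$.

For $U\notin S$ we have $D\ge1-\delta-\Lambda^{-2}$. Because $\mathbb E[Y\mid U]=0$, we also have $|N-\mathbb E[Ya\mid U]|\le W$. Finally,

$$\mathbb E[W^2\mathbf 1\{U\notin S\}]\le\Lambda^{-2}\mathbb EW=o(k),\qquad \|\mathbb E[Ya\mid U]\|_2\le\|a\|_2=O(\sqrt k).$$

The triangle inequality in $L^2$ now gives

$$\mathbb E\Big[\frac{N^2}D\mathbf 1\{U\notin S\}\Big]\le\frac{\|\mathbb E[Ya\mid U]\|_2^2}{1-\delta}+o(k). \tag{11}$$

**Exceptional local observations.** Apply (8) with $t=h$ and $s=qY-q^2/2$ for rational $q$. Multiply by $\mathbf 1_{A^c}$ and condition on $U$. The term $e^s-1$ averages to zero, because $Y$ is independent of $(X,U)$. Thus $qN-q^2D/2\le\mathbb E[\psi(h)\mathbf 1_{A^c}\mid U]$. Taking the supremum over $q$ and integrating over $\{U\in S\}$ gives

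$$\mathbb E\Big[\frac{N^2}D\mathbf 1\{U\in S\}\Big]\le2k\sup_{|y|\le L}\mathbb P(U\in S\mid X=y).$$

The conditional density of $U$ given $X=y$ is at most $(\sigma\sqrt\beta)^{-1}e^{\beta u^2/2}$ times its marginal density. For $|u|\le L+\sqrt L$, this factor is at most $k^{-(1-\delta)-o(1)}$. Consequently, uniformly in $|y|\le L$,

$$\mathbb P(U\in S\mid X=y)\le\mathbb P(|U-X|>\sqrt L)+k^{\delta-o(1)}=o(1).$$

Exceptional observations therefore contribute $o(k)$ to $J$.

**The Hermite bound.** Expand $a=\sum_{i,j\ge0}a_{ij}H_i(X)H_j(Y)$ in orthonormal Hermite polynomials. We have $H_1(Y)=Y$ and $\mathbb E[H_i(X)\mid U]=\beta^{i/2}H_i(\sqrt\beta\,U)$. Hence

$$\|\mathbb E[Ya\mid U]\|_2^2+\|\mathbb E[Xa\mid V]\|_2^2=\sum_{i\ge0}\beta^i(a_{i1}^2+a_{1i}^2)\le\kappa\|a\|_2^2.$$

Indeed, $a_{11}^2$ has total weight $2\beta$, and every other squared coefficient has weight at most one. With (10) and (11), this yields

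$$J+J'\le2\kappa\frac{1+\delta}{1-\delta}k_0+o(k). \tag{12}$$

**One large coordinate.** Integrate (8) over $A\setminus A'$ with $t=h$ and $s=(1-\delta)Y^2/2$. By independence, $\mathbb E[e^s\mathbf 1_A]=\delta^{-1/2}\mathbb P(A)=o(k)$. Adding the symmetric estimate gives

$$R_1\le\frac{2k_1}{1-\delta}+o(k). \tag{13}$$

**Two large coordinates.** Put $\lambda=c-\delta$ and $s=\lambda(X^2+Y^2)/2$. Gaussian tail estimates give

$$\mathbb E\big[(1+X^2+Y^2)e^s\mathbf 1_{Q_2}\big]=O\big(L^2e^{-(1-\lambda)L^2}\big)=o(k), \tag{14}$$

because $(1-\lambda)(1-\delta)=1-c+\delta(c-\delta)>1-c$.

We bound $R_2$ in two ways. First, (8) and (14) give $R_2\le2k_2/\lambda+o(k)$. Second, (14) shows that the set $\{h\le e^s\}$ contributes $o(k)$ to $R_2$. On the rest of $Q_2$,

$$h>e^{\lambda L^2}=k^{-(c-\delta)(1-\delta)/(1-c)}\ge k^{-\theta},$$

provided $\delta$ is small. Average the two bounds with weights $\kappa c$ and $1-\kappa c$, which are nonnegative by (1):

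$$R_2\le\frac{2\kappa c}{c-\delta}k_2+(1-\kappa c)\,\mathbb E_\mu\big[(X^2+Y^2)\mathbf 1\{h\ge k^{-\theta}\}\big]+o(k). \tag{15}$$

Substitute (12), (13), and (15) into (9). Since $\kappa\ge1$, choosing first $\delta$ and then $k_*$ small proves (3). □

### A.3 Upper bounds in Theorems 3 and 4

Let $M=n^\alpha$. Lemma 1 and (2) give $\mathcal G(Z)\le(2/c)\log M$. This is the upper bound in Theorem 3, on the third branch of (4), and on every branch when $\beta=1$. Assume now that $\beta<1$ and that the encoder is equivariant.

For integers $t\ge1$, define

$$\alpha_t=\frac{tc}{tc+1-c}<1,$$

which agrees with the definitions of $\alpha_1$ and $\alpha_2$. Let $t\in\{1,2\}$ and $\alpha<\alpha_t$. Equivalently, $\alpha<t(1-\alpha)c/(1-c)$. We can therefore fix $0<\theta<c/(1-c)$ such that

$$\alpha<t\theta(1-\alpha). \tag{16}$$

**Rare messages.** Put $p_z=\mathbb P(Z=z)$ and $p_*=1/(M\log n)$. The density of $\mu_z$ relative to the prior is at most $1/p_z$, so $K(\mu_z)\le\log(1/p_z)$. The function $p\log(1/p)$ increases near zero. By Lemma 1, messages with $p_z<p_*$ thus contribute at most $(2/c)Mp_*\log(1/p_*)=O(1)$ to the gain.

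**Common messages.** If $p_z\ge p_*$, then (5) gives, for every $j$,

$$K(\mu_{z,j})\le\bar k:=\frac{2\log M}{np_*}=n^{\alpha-1+o(1)}.$$

Let $B_{z,j}=\{d\mu_{z,j}/d\gamma\ge\bar k^{-\theta}\}$ for these messages, and let $B_{z,j}$ be empty for rare ones. Define

$$\Sigma_z=\sum_j\|w_j\|^2\mathbf 1\{w_j\in B_{z,j}\},\qquad N_z=\sum_j\mathbf 1\{w_j\in B_{z,j}\}.$$

For a common message, the exceptional set in (3) is contained in $B_{z,j}$, and a posterior with zero relative entropy has zero gain. For large $n$, Lemma 2 and (2) therefore give

$$\mathcal G(Z)\le(2\kappa+\varepsilon)\log M+(1-\kappa c)\,\mathbb E\Sigma_Z+O(1). \tag{17}$$

**Counting exceptional pairs.** Since $\psi(h)\ge h$ for $h\ge e^2$, every message satisfies

$$\sum_j\gamma(B_{z,j})\le s_n:=\bar k^\theta\log(1/p_*)=n^{-\theta(1-\alpha)+o(1)}.$$

Fix $z$ and take expectations under the prior. Each $\|w_j\|^2$ is exponential with mean two. Truncating it at a sufficiently large multiple of $\log n$ gives $\mathbb E\Sigma_z=O(s_n\log n)$. Given any one pair, the probability that some other pair lies in its set $B_{z,j}$ is at most $s_n$, by independence. Hence

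$$\mathbb E[\Sigma_z\mathbf 1\{N_z\ge t\}]=O(s_n^t\log n)$$

uniformly in $z$. Pointwise,

$$\Sigma_Z\le(t-1)\max_j\|w_j\|^2+\sum_z\Sigma_z\mathbf 1\{N_z\ge t\}.$$

The maximum has expectation $2\log n+O(1)$. The sum has expectation $O(Ms_n^t\log n)$, which is $o(1)$ by (16). Substituting into (17) and letting $\varepsilon\to0$ gives

$$\limsup_{n\to\infty}\frac{\mathcal G_{\rm eq}(n,n^\alpha)}{2\log n}\le\kappa\alpha+(t-1)(1-\kappa c).$$

For $t=1$ and $t=2$, these are the first two branches of (4). □

### A.4 Two decoding rules on cosets

Let $H\ni\omega$ be a subgroup of index $N$. Each coset consists of $s=|H|/2$ complete pairs. In an abelian $2$-group, every subgroup is contained in subgroups of all larger dyadic orders up to $n$. We round prescribed subgroup sizes to powers of two, which changes them by bounded factors.

A *message* assigns decoding rules to some distinct cosets. All other receivers predict zero. The *score* of a message $z$ is

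$$S_z(x)=\sum_v\mathbb E\big[2x_{\pi(v)}\widehat Y_v-\widehat Y_v^2\,\big|\,x\big],$$

where $\widehat Y_v$ is the prediction under $z$. It is the sum of the scores of the assigned cosets. Every encoder $f$ has gain at least $\mathbb ES_{f(x)}(x)$. Our alphabets always include the empty message, whose score is zero.

**Equivariant selection.** Suppose the alphabet is closed under translation. Then $S_{g\cdot z}(T_gx)=S_z(x)$. On inputs whose unique largest coordinate is $x_0$, choose the first message of maximal score in a fixed ordering. Extend this choice by translation, and send the empty message when the largest coordinate is tied. This encoder is measurable and equivariant, with gain at least $\mathbb E\max_zS_z(x)$. For a lower bound, we may therefore analyze *any* measurable selection from a translation-closed alphabet.

**The pooling rule at level $\tau$.** On a coset $q$, define the predictions and two statistics as follows.

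| Case | $\widehat Y_v$ | $F_q$ | $W_q$ |
|---|---|---|---|
| $\beta\le1/2$ | $\tau/\sqrt{2s}$ | $(2s)^{-1/2}\sum_{v\in q}x_v$ | $1$ |
| $\beta>1/2$ | $\beta\tau u_v/\sqrt s$ | $s^{-1/2}\sum_{\{v,\pi(v)\}\subseteq q}x_vx_{\pi(v)}$ | $\frac\beta{2s}\sum_{v\in q}(x_v^2+\sigma^2)$ |

In both cases, direct substitution shows that the coset has score

$$\kappa(2\tau F_q-\tau^2W_q). \tag{18}$$

Cramér's theorem (Feller, 1971, Section XVI.7) concerns a normalized sum $F$ of $s$ i.i.d. centered variables with unit variance and a moment generating function finite near zero. It states that $\mathbb P(F\ge\tau)$ is asymptotic to the standard normal tail when $\tau\to\infty$ and $\tau=o(s^{1/6})$.

Take $\tau^2=2b\log n$ with fixed $b>0$, and let $s$ be at least a positive power of $n$. Call $q$ *good* if $F_q\ge\tau$ and $W_q\le1+\varepsilon$. A Chernoff bound gives $\mathbb P(W_q>1+\varepsilon)\le e^{-\Omega(s)}$. Thus cosets are independently good with probability $n^{-b+o(1)}$, and a good coset scores at least $2(1-\varepsilon)\kappa b\log n$.

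**The peak rule.** Fix $0<a<1$ and a small $\varepsilon>0$. Set

$$\tau^2=a\log n,\qquad |H|\asymp n^{a(1-c)-\varepsilon},\qquad \widehat Y_v=\tau\mathbf 1\{u_v\ge\tau-\sqrt\tau\}. \tag{19}$$

Call a pair *high* if both coordinates are at least $\tau$. This has probability $n^{-a+o(1)}$. Call a coset *marked* if it contains a high pair. Cosets are independently marked with probability

$$p=n^{-ac-\varepsilon+o(1)}.$$

Let $\mathcal F$ be the sigma-field recording which pairs are high. A receiver in a high pair predicts $\tau$ with probability $1-o(1)$, uniformly, and then earns $2\tau x_{\pi(v)}-\tau^2\ge\tau^2$.

For the other pairs, use the unconditional independence of $u_v$ and $x_{\pi(v)}$. Conditional on not being high, a pair has expected score at least

$$-\frac{2(2\tau+\tau^2)\,\mathbb P(u_v\ge\tau-\sqrt\tau)}{\mathbb P(\text{not high})}=-n^{-a(1-c)+o(1)}.$$

By (19), these losses sum to $o(1)$ over a coset. Hence, uniformly in $q$,

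$$\mathbb E[\text{peak score of }q\mid\mathcal F]\ge(2a-o(1))\log n\cdot\mathbf 1\{q\text{ is marked}\}-o(1). \tag{20}$$

### A.5 Lower bounds in Theorems 3 and 4

In each construction, $\varepsilon$ is small relative to the other fixed parameters.

**Unrestricted encoders.** Fix $0<\alpha'<\alpha$ and an integer $t>\alpha/c$. Use (19) with $a=\alpha'/(tc)<1$. Fix a collection of $J\asymp n^{ac+2\varepsilon}$ cosets. This is possible because $N\asymp n^{1-a+ac+\varepsilon}$.

A nonempty message assigns the peak rule to $t$ of these cosets. There are at most $1+J^t\le n^\alpha$ messages. Since $Jp\to\infty$, at least $t$ cosets in the collection are marked with probability $1-o(1)$. Select the first $t$, or the empty message if there are fewer. This selection is $\mathcal F$-measurable, so (20) gives gain at least $(2\alpha'/c-o(1))\log n$. Letting $\alpha'\uparrow\alpha$ completes Theorem 3.

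**First branch.** Let $0<\alpha<1$. Take $N\asymp n^{\alpha-\varepsilon}$ and $b=\alpha-2\varepsilon$. A nonempty message assigns the pooling rule to one coset. This alphabet is closed under translation. Some coset is good with probability $1-o(1)$. Select one if possible, and the empty message otherwise. As $\varepsilon\to0$, this gives the lower bound $\kappa\alpha$.

**Second branch.** Let $c<\alpha<1$. Use (19) with $a=1-\varepsilon$. Then $N\asymp n^{c+(2-c)\varepsilon}$ and $Np=n^{\varepsilon+o(1)}$. Fix a set $\Delta$ of nonzero elements of $\Gamma/H$ with $|\Delta|\asymp n^{\alpha-c-2\varepsilon}$. Such a set exists because $\alpha-c<1-c\le c$.

A nonempty message assigns the peak rule to a coset $q$. It may also assign the pooling rule, with $b=\alpha-c-3\varepsilon$, to one coset in $q+\Delta$. This alphabet is closed under translation and has $1+N(1+|\Delta|)\le n^\alpha$ elements.

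The probability that some translate $q+\Delta$ contains no good coset is at most $N\exp(-n^{\varepsilon-o(1)})=o(1)$. A marked coset exists with probability $1-o(1)$. Select the first marked coset $q$, and add a good coset from $q+\Delta$ if there is one. If no coset is marked, send the empty message.

The choice of $q$ is $\mathcal F$-measurable, so (20) applies to the peak score. The pooling contribution is always nonnegative and is present with probability $1-o(1)$. The gain is therefore at least

$$2\big(a+(1-\varepsilon)\kappa b-o(1)\big)\log n.$$

As $\varepsilon\to0$, this gives the lower bound $1+\kappa(\alpha-c)$.

**Third branch.** If $\alpha_2<\alpha<1$, take $t=2$. If $\alpha\ge1$, take an integer $t>\alpha/c$. In both cases $t\ge2$ and $\alpha_t<\alpha<tc$. Fix $\alpha'\in(\alpha_t,\alpha)$, use (19) with $a=\alpha'/(tc)$, and put

$$d=\frac{\alpha'-1+a(1-c)}{t-1}.$$

Then $d>0$ because $\alpha'>\alpha_t$, and $d<ac$ because $a<1$. Choose a subgroup $H'\supset H$ with $J=[H':H]\asymp n^{d+2\varepsilon}$. For small $\varepsilon$, we have $J<N$ and $Jp\to0$.

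A nonempty message assigns the peak rule to $t$ cosets of $H$ that lie in a common coset of $H'$. This alphabet is closed under translation. Its size is at most

$$1+NJ^{t-1}=n^{\alpha'+(2t-1)\varepsilon+o(1)}\le n^\alpha.$$

A given $H'$-coset contains at least $t$ marked $H$-cosets with probability at least $\binom Jtp^t(1-p)^J\asymp(Jp)^t$. These events are independent across the $N/J$ cosets of $H'$, and

$$(N/J)(Jp)^t=n^{(t-1)\varepsilon+o(1)}\to\infty.$$

So with probability $1-o(1)$, some message names $t$ marked cosets. Select the first such message, or the empty one if none exists. By (20), the gain is at least $(2\alpha'/c-o(1))\log n$. Letting $\alpha'\uparrow\alpha$ proves (4). The remaining assertions of Theorem 4 follow from (1). □

## B PROOFS FOR THE GAUSSIAN CHANNEL

### B.1 Proof of Proposition 5

Take a subgroup $H\ni\omega$ of index $r$. Put $s=n/(2r)$ and $\rho=P/r$. For each coset $q$, send

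$$f_q(x)=\sqrt{\rho/s}\sum_{\{v,\pi(v)\}\subseteq q}x_vx_{\pi(v)}.$$

The expected energy is $P$, and translations permute the coordinates of $f$. For $v\in q$, Gaussian moments give

$$\mathbb E[x_{\pi(v)}u_vZ_q]=\sqrt{\rho/s},\qquad \mathbb E[(u_vZ_q)^2]=\frac{\rho+\nu}\beta+\frac{2\rho}s.$$

The best multiple of $u_vZ_q$ gains the square of the first quantity divided by the second. Summing over the $n$ receivers gives (7). The comparison with (6) follows by cross-multiplying and using $1-2\beta c=(1-\beta)^2$. □

### B.2 Upper bounds in Theorem 6

The energy constraint gives $I(x;Z)\le C$. Lemma 1 and (2) then prove the unrestricted bound, and also the equivariant bound when $\beta=1$. Assume $\beta<1$ and that $f$ is equivariant. All constants below are independent of $n$ and $f$.

Let $\varphi$ be the density of $\eta$, and let $p(z)=\mathbb E\varphi(z-f(x))$. The density of $\mu_z$ relative to the prior is at most $\varphi(0)/p(z)$. The same bound holds for $h_{z,j}=d\mu_{z,j}/d\gamma$.

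**Bounded outputs.** Fix $R>0$. Markov's inequality gives $\mathbb P(\|f(x)\|^2\le2P)\ge1/2$. Hence $p$ is bounded below on $\{\|z\|\le R\}$, and all $h_{z,j}$ are uniformly bounded there. Define

$$\Delta_j(z)=p(z)\|h_{z,j}-1\|_{L^1(\gamma)}=\mathbb E\Big|\mathbb E[\varphi(z-f(x))\mid w_j]-p(z)\Big|.$$

This function is Lipschitz with constant $2\|\nabla\varphi\|_\infty$. Pinsker's inequality and (5) give $\int\Delta_j\le\sqrt{4C/n}$. Nonnegative functions on $\mathbb R^r$ with a common Lipschitz constant and vanishing integrals tend to zero uniformly. Therefore, uniformly in $j$ and $\|z\|\le R$,

$$K(\mu_{z,j})\le\|h_{z,j}-1\|_2^2\le\|h_{z,j}-1\|_\infty\|h_{z,j}-1\|_1\longrightarrow0.$$

Because the densities are bounded, the exceptional set in (3) is empty for large $n$. By (2), these outputs contribute at most $(2\kappa+\varepsilon)C$ to the gain.

**Large outputs.** By Lemma 1, the remaining outputs contribute at most

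$$\frac2c\int_{\|z\|>R}p(z)\log\frac{\varphi(0)}{p(z)}\,dz\le\frac2c\int_{\|z\|>R}\Big(p(z)\|z\|+\varphi(0)e^{-\|z\|}\Big)dz.$$

Here we used $\log y\le y$ with $y=\varphi(0)e^{-\|z\|}/p(z)$. Since $\mathbb E\|Z\|^2\le P+r\nu$, the right side tends to zero as $R\to\infty$, uniformly in $n$ and $f$. Let $n\to\infty$, then $R\to\infty$ and $\varepsilon\to0$. □

### B.3 Lower bounds in Theorem 6

We use the Gaussian channel coding theorem (Cover & Thomas, 2006, Chapter 9). At every rate below $\frac12\log(1+\rho/\nu)$, there are codes whose words have average energy at most $\rho$ per coordinate and whose maximal error probability tends to zero with the length. Fix $0<\varepsilon<1$. Below, $o(1)$ refers to $r\to\infty$.

**Unrestricted encoders.** Choose a power of two $n_0$ with $\log n_0=(1-\varepsilon)C+O(1)$. For $n\ge n_0$, apply the unrestricted code of Appendix A.5 to $n_0/2$ of the pairs, with $\alpha=1$ and $\alpha'=1-\varepsilon$. Transmit its message with a channel code. Each receiver follows the decoded message.

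The transmitted message is $\mathcal F$-measurable, and $\eta$ is independent of $x$. We can therefore apply (20), conditionally on $(\mathcal F,\eta)$, to the decoded message. A wrong message has conditional expected score at least $-o(1)$. With probability $1-o(1)$, the decoded message is correct and names $t$ marked cosets. The gain is thus at least $((1-\varepsilon)^2-o(1))\,2C/c$.

**Equivariant encoders.** Set

$$m=\lfloor r^{1/3}\rfloor,\qquad N=2^m,\qquad t=\Big\lfloor\frac{(1-\varepsilon)C}{\log N}\Big\rfloor,\qquad \tau^2=2\log N.$$

Take $H\ni\omega$ of index $N$. Let $q_1,\dots,q_t$ be the cosets with the $t$ largest pooling statistics $F_q$, in decreasing order. On the invariant null set where two statistics tie, put $f=0$. Otherwise, transmit the list in two parts.

The first part carries $q_1$. For each cyclic factor $\mathbb Z/2^k\mathbb Z$ of $\Gamma/H$, take the characters $y\mapsto\exp(2\pi\mathrm iy/2^j)$ for $1\le j\le k$. This gives $m$ characters $\chi_1,\dots,\chi_m$, and every nonzero element is mapped to $-1$ by one of them. Send

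$$r^{1/4}\big(\chi_1(q_1),\dots,\chi_m(q_1)\big)\in\mathbb C^m=\mathbb R^{2m}.$$

Translations act orthogonally on this vector. It uses $o(r)$ coordinates and energy $m\sqrt r=o(r)$. Distinct words are at least $2r^{1/4}$ apart, so nearest-word decoding fails with probability at most $Ne^{-\sqrt r/(2\nu)}=o(1)$.

The second part carries the distinct nonzero differences $q_2-q_1,\dots,q_t-q_1$. This list is invariant and has at most $e^{(1-\varepsilon)C}$ values. The remaining coordinates and energy suffice to send it with maximal error $o(1)$. Let $\Gamma$ act trivially on those coordinates. The complete encoder is then equivariant and feasible.

Receivers apply the pooling rule at level $\tau$ on the decoded cosets. For fixed $r$ and $n\to\infty$, the $F_q$ converge in law to independent standard Gaussians, and $W_q\to1$. Their second moments are bounded, so expectations of Lipschitz functions of these variables converge.

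Split $N$ independent standard Gaussians into $t$ groups of size at least $\lfloor N/t\rfloor$, and take the maximum of each. Since $t=N^{o(1)}$, this shows that the $t$ largest have expected sum at least $(1-o(1))t\tau$. By (18), the correct list has limiting expected score at least

$$(1-o(1))\kappa t\tau^2=(1-\varepsilon-o(1))\,2\kappa C.$$

A decoding error changes the score by at most $2t\kappa\max_q|2\tau F_q-\tau^2W_q|$. This quantity has limiting expectation $O(t\tau^2)=O(C)$. The error probability given $x$ is uniformly $o(1)$, so errors cost $o(C)$. Letting $\varepsilon\to0$ completes the proof. □
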